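\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[colorlinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\prox}{\mathbf{Prox}}
\newcommand{\rtan}{r^{\mathrm{tan}}_{F,A}}
\newcommand{\rmax}{r_{\max}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Near-Optimal Last-Iterate Convergence of Anchored Gradient Descent\\ for Min-Max Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider monotone inclusions $0\in F(z)+A(z)$ that come from variational inequalities and from convex-concave min-max problems with constraints or regularizers. Cai and Zheng proved that proximal anchored gradient descent reduces the tangent residual at the rate $O(1/\sqrt T)$. We show that on min-max problems the same update, with the same fixed anchor, attains $O(\log T/T)$ once each player has its own predetermined nonnegative step sizes. This is optimal up to the logarithm, and it needs no optimism, momentum or averaging. More generally, if $F$ is an $L$-Lipschitz saddle operator plus an arbitrary monotone $\lambda L$-Lipschitz operator, with $\lambda\in[0,1]$, the rate is $O(\log T/T+\sqrt{\lambda\log(e/\lambda)/T})$. The earlier rate is the endpoint $\lambda=1$.
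\end{abstract}

\tableofcontents

\section{Introduction}
This paper concerns the monotone inclusion
\begin{equation}\label{eq:mi}
0\in F(z)+A(z),\qquad z=(x,y)\in\R^n\times\R^m,\qquad A(z)=\partial g(x)\times\partial h(y),
\end{equation}
where $F=(F_x,F_y)$ is monotone and Lipschitz, and $g,h$ are proper closed convex functions. We call $x$ and $y$ the players, and we allow $m=0$. There are two main instances.

\begin{example}[Variational inequalities]\label{ex:vi}
Take $m=0$ and let $g$ be the indicator of a nonempty closed convex set $\mathcal Z$. Then \eqref{eq:mi} asks for $z^\star\in\mathcal Z$ with $\ip{F(z^\star)}{z-z^\star}\ge0$ for all $z\in\mathcal Z$.
\end{example}

\begin{example}[Min-max problems]\label{ex:mm}
Let $\Phi$ be smooth and convex-concave, and let $F$ be its saddle operator $F_\Phi:=(\nabla_x\Phi,-\nabla_y\Phi)$. The solutions of \eqref{eq:mi} are the saddle points of $\Phi(x,y)+g(x)-h(y)$.
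\end{example}

Our measure of accuracy is the tangent residual $\rtan(z):=\inf_{c\in A(z)}\norm{F(z)+c}$ of \cite{COZ22}.

\paragraph{Anchored Gradient Descent.}
Following Halpern \cite{Hal67}, Ryu, Yuan and Yin \cite{RYY19} stabilized gradient descent by pulling every iterate toward the starting point $z_0$. For $A=0$, Surina et al.\ \cite{Sur26} and Chen \cite{Che26} independently proved the rate $O(1/\sqrt T)$. Cai and Zheng \cite{CZ26} introduced the proximal version
\begin{equation}\label{eq:pagd}\tag{P-AGD}
z_{t+1}=(\mathrm{Id}+\alpha_tA)^{-1}\bigl[z_t-\alpha_tF(z_t)+\beta_t(z_0-z_t)\bigr].
\end{equation}
For $L$-Lipschitz monotone $F$ and any maximally monotone $A$, their main theorem gives $\rtan(z_T)=O(L\norm{z_0-z^\star}/\sqrt T)$. To our knowledge this is the best published rate for gradient steps with a fixed anchor, even for Example~\ref{ex:mm}.

\paragraph{Routes to Faster Rates.}
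Anchoring combined with extragradient-type optimism gives $O(1/T)$, both without constraints \cite{YR21} and for inclusions \cite{COZ24,KG22}. Yoon and Ryu \cite{YR21} showed that first-order methods cannot do better, even on unconstrained min-max problems. Abe et al.\ \cite{ASAI24} obtain $\widetilde O(1/T)$ in monotone games by periodically resetting an anchor.

A separate line of work treats the two players asymmetrically. Alternating gradient steps conserve an energy on unconstrained bilinear games \cite{BGP20}. In matrix games their averages converge at the rate $O(1/T)$, while their last iterates need not converge \cite{NIKD26}. On unconstrained strongly-convex-strongly-concave problems with condition number $\kappa$, alternation needs $\widetilde O(\kappa)$ steps locally \cite{ZWLG22} and $\widetilde O(\kappa^{3/2})$ steps globally \cite{LCY24}. Negative step sizes \cite{SA25} and negative momentum \cite{SWA26} also exploit this asymmetry in the unconstrained setting.

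\subsection{Our Results}
We show that a fixed anchor is enough for a near-optimal rate on min-max problems.

\paragraph{P-AGD with Player-Wise Step Sizes.}
We keep the update \eqref{eq:pagd} and let the coefficients differ between the players:
\begin{equation}\label{eq:alg}
\begin{aligned}
x_{t+1}&=\prox_{\alpha^x_tg}\bigl[x_t-\alpha^x_tF_x(z_t)+\beta^x_t(x_0-x_t)\bigr],\\
y_{t+1}&=\prox_{\alpha^y_th}\bigl[y_t-\alpha^y_tF_y(z_t)+\beta^y_t(y_0-y_t)\bigr].
\end{aligned}
\end{equation}
A player whose two coefficients are zero stays in place. In our schedule the players take turns, and a turn consists of logarithmically many steps of geometrically decreasing size.

\begin{theorem}\label{thm:intro}
In Example~\ref{ex:mm}, let $F_\Phi$ be $L$-Lipschitz and let $z^\star$ be a saddle point. There are coefficients $\alpha^x_t,\alpha^y_t\in[0,1/L]$ and $\beta^x_t,\beta^y_t\in[0,1)$, depending only on $t$ and $L$, such that for every $z_0$ and every $T\ge1$ the iterates of \eqref{eq:alg} satisfy
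\[
\rtan(z_T)\le C\,L\norm{z_0-z^\star}\,\frac{\log(T+1)}{T},
\]
where $C$ is an absolute constant.
\end{theorem}

\paragraph{General Operators.}
Theorem~\ref{thm:intro} is the case $\lambda=0$ of Theorem~\ref{thm:main}, which allows $F=F_\Phi+B$ with $B$ monotone and $\lambda L$-Lipschitz. Every monotone $L$-Lipschitz $F$ has this form with $\Phi=0$ and $\lambda=1$. On problem \eqref{eq:mi} our bound is therefore never worse than that of \cite{CZ26}, up to a constant factor. We obtain no improvement when $\lambda$ is of order one, and we do not treat operators $A$ that are not subdifferentials.

\paragraph{Optimal Convergence Rate.}
By the lower bound of \cite{YR21}, Theorem~\ref{thm:intro} is optimal up to the factor $\log T$. We do not know whether some schedule for \eqref{eq:alg} with nonnegative coefficients removes this factor. Table~\ref{tab} compares the rates. We have not computed the absolute constants in the bound or in the schedule.

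\begin{table}[ht]\centering
\begin{tabular}{lll}\toprule
Mechanism & Reference & Tangent residual\\\midrule
Optimism & \cite{COZ22} & $O(1/\sqrt T)$\\
Fixed anchor, common step sizes & \cite{CZ26} & $O(1/\sqrt T)$\\
Fixed anchor, player-wise step sizes & Theorem~\ref{thm:intro} & $O(\log T/T)$\\
Fixed anchor and optimism & \cite{COZ24,KG22} & $O(1/T)$\\
Lower bound & \cite{YR21} & $\Omega(1/T)$\\\bottomrule
\end{tabular}
\caption{Last-iterate rates for smooth constrained convex-concave problems.}\label{tab}
\end{table}

\paragraph{Proof Idea of Theorem~\ref{thm:intro}.}
We view the anchor as Tikhonov regularization, as in \cite{Che26}, and we track the subgradient produced by each prox step, as in \cite{COZ24,CZ26}. The task is to show that turns of constant total step size remain stable as the regularization vanishes.

We compare the trajectory with a time shift of itself. This gives an identity in which Bregman gaps between distant times dissipate energy, while Bregman gaps within one turn create it. We then split the motion into low and high frequencies and show that the gaps within turns are a small fraction of the distant ones. The argument controls the curvature along a step through the gradient used in the next step, so it misses the last step of each turn. The geometric decay makes that step negligible, at the cost of the logarithm.

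Several ingredients have precedents. Our energy reduces to that of \cite{BGP20} on bilinear problems. Convexity inequalities at unvisited pairs of iterates are used in \cite{LCY24,SWA26}. Combining convexity inequalities through a filter is in the spirit of Zames--Falb multipliers \cite{ZF68}. Inequality \eqref{eq:jensen} is a saddle-function analogue of the transportation formula of \cite{BSS99}.

\section{Preliminaries}
All norms of vectors are Euclidean. We make the following assumptions.
\begin{enumerate}[label=(A\arabic*),leftmargin=3em]
\item $\Phi:\R^n\times\R^m\to\R$ is differentiable, convex in $x$ and concave in $y$, and $F_\Phi$ is $L$-Lipschitz.
\item $F=F_\Phi+B$, where $B=(B_x,B_y)$ is monotone and $\lambda L$-Lipschitz, with $\lambda\in[0,1]$.
\item $A=\partial g\times\partial h$, with $g$ and $h$ proper, closed and convex.
\item Problem \eqref{eq:mi} has a solution $z^\star$. We write $R:=\norm{z_0-z^\star}$.
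\end{enumerate}
The letter $C$ denotes an absolute constant that may change from line to line.

\subsection{Prox Operators and Smooth Convex Functions}
We use two textbook facts; see \cite{RY22} and \cite[Theorem 2.1.5]{Nes04}.

\begin{proposition}\label{prop:facts}
\textup{(i)} For $a>0$, the map $\prox_{ag}$ is nonexpansive, and $u=\prox_{ag}(v)$ if and only if $(v-u)/a\in\partial g(u)$.

\textup{(ii)} If $\phi:\R^n\to\R$ is convex with $1$-Lipschitz gradient, then
\[
\tfrac12\norm{\nabla\phi(u)-\nabla\phi(v)}^2\le\phi(u)-\phi(v)-\ip{\nabla\phi(v)}{u-v}\le\tfrac12\norm{u-v}^2 .
\]
\end{proposition}

\subsection{Residuals}
For $\mu>0$, define the regularized residual $r^\mu(z):=\inf_{c\in A(z)}\norm{F(z)+c+\mu(z-z_0)}$.

\begin{proposition}\label{prop:res}
For every $z$, we have $\rtan(z)\le2r^\mu(z)+2\mu R$ and $r^{\mu/2}(z)\le\frac32r^\mu(z)+\mu R$.
\end{proposition}
\begin{proof}
We may assume $A(z)\neq\emptyset$. Let $c$ attain $r^\mu(z)$. Monotonicity gives
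\[
0\le\ip{F(z)+c}{z-z^\star}\le\bigl(r^\mu(z)+\mu R\bigr)\norm{z-z^\star}-\mu\norm{z-z^\star}^2 .
\]
Hence $\mu\norm{z-z_0}\le r^\mu(z)+2\mu R$. Both claims follow by the triangle inequality.
\end{proof}

\subsection{Filters}
Fix an integer $N\ge1$. A summable kernel $\kappa=(\kappa_k)_{k\in\Z}$ acts on a bounded sequence $f=(f^t)_{t\in\Z}$ by $(\kappa f)^t=\sum_s\kappa_{s-t}f^s$. Put
\[
(\Delta f)^t:=f^{t+1}-f^t,\qquad\dot\kappa_k:=\kappa_{k-1}-\kappa_k,\qquad
|\kappa|_*:=\sum_k|\kappa_k|\Bigl(1+\frac{|k|}N\Bigr)^3,\qquad\norm f_2^2:=\sum_t\norm{f^t}^2 .
\]
Summation by parts reads $\kappa\Delta f=\dot\kappa f$.

Fix once and for all an even $C^\infty$ function $\chi:\R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Let $P$ be the kernel with Fourier symbol $\chi(N\theta)$, $\theta\in[-\pi,\pi]$. Set $H:=\mathrm{Id}-P$ and $Q:=\mathrm{Id}-H^2$.

\begin{proposition}\label{prop:filter}
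\textup{(i)} The kernels $P,H,Q$ are real and even, and the entries of $H$ and of $H^2$ sum to zero. Moreover $|H|_*,|Q|_*\le C$ and $|\dot P|_*,|\dot Q|_*\le C/N$.

\textup{(ii)} If $\Delta f$ has finite support, then $\norm{Hf}_2\le2N\norm{H\Delta f}_2\le2N\norm{\Delta f}_2$.
\end{proposition}
\begin{proof}
(i) We have $P_k=N^{-1}\psi(k/N)$, where $\psi$ is the inverse Fourier transform of $\chi$, a fixed real even Schwartz function. The same holds for $Q$ with $2\chi-\chi^2$ in place of $\chi$. The bounds follow from the decay of these functions and their derivatives. The symbols of $H$ and $H^2$ vanish at $0$.

(ii) The sequence $Hf$ is summable, because $f$ is constant near $\pm\infty$ and $H$ decays rapidly and sums to zero. The Fourier transform of $\Delta Hf=H\Delta f$ vanishes for $|\theta|\le1/N$, and $|e^{i\theta}-1|\ge1/(2N)$ for $1/N\le|\theta|\le\pi$. Parseval's identity gives the first inequality. The second holds because the symbol of $H$ lies in $[0,1]$.
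\end{proof}

\section{Main Result}
Given $\tau>0$ and an integer $K\ge1$, define the weights
\[
w_i:=2^{-i}\quad(1\le i<K),\qquad w_K:=2^{1-K}.
\]
They sum to $1$ and satisfy $w_i\le2w_{i+1}$. A \emph{turn} consists of $K$ steps by one player, of sizes $\tau w_1,\dots,\tau w_K$, during which the other player's coefficients are zero. A \emph{round} is a turn of $x$ followed by a turn of $y$. At regularization level $\mu$, a step of size $a$ is one iteration of \eqref{eq:alg} in which the moving player uses
\begin{equation}\label{eq:coef}
\alpha=\frac{a}{L(1+\mu a)},\qquad\beta=\frac{\mu a}{1+\mu a}.
\end{equation}

The schedule depends on a small absolute constant $\varepsilon>0$. The first iteration uses $\alpha^x_0=\alpha^y_0=1/L$ and $\beta_0^x=\beta_0^y=0$. It is followed by epochs $\ell=0,1,2,\dots$. Epoch $\ell$ consists of $M_\ell$ rounds with parameters $(\mu_\ell,\tau_\ell,K_\ell)$, where
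\begin{equation}\label{eq:sched}
\begin{gathered}
\mu_\ell=2^{-\ell},\qquad N_\ell=\Bigl\lceil\frac{1+\lambda/\mu_\ell}{\varepsilon}\Bigr\rceil,\qquad\tau_\ell=\frac{\varepsilon}{N_\ell},\qquad M_\ell=\Bigl\lceil\frac1{\varepsilon\mu_\ell\tau_\ell}\Bigr\rceil,\\
K_\ell=\min\{K\ge1:4^{1-K}\le\varepsilon\mu_\ell N_\ell^2\}.
\end{gathered}
\end{equation}
For $\lambda=0$, the total step size $\tau_\ell$ of a turn is constant and $K_\ell=O(\ell+1)$. The index $T$ below counts individual iterations, each of which evaluates $F$ once.

\begin{theorem}[Last-iterate rate in tangent residual]\label{thm:main}
There are absolute constants $\varepsilon,C>0$ such that, under \textup{(A1)--(A4)}, the iterates of \eqref{eq:alg} with the schedule \eqref{eq:coef}--\eqref{eq:sched} satisfy, for every $T\ge1$,
\[
\rtan(z_T)\le C\,LR\left(\frac{\log(T+1)}{T}+\sqrt{\frac{\lambda\log(e/\lambda)}{T}}\right).
\]
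The second term is zero when $\lambda=0$.
\end{theorem}

Dividing $\Phi,B,g,h$ by $L$ and multiplying each $\alpha$ by $L$ leaves the iterates unchanged. \emph{From now on $L=1$}, so $F$ is $2$-Lipschitz. By Proposition~\ref{prop:facts}(i), a step of $x$ with coefficients \eqref{eq:coef} is exactly
\begin{equation}\label{eq:absorb}
x^+=\prox_{ag_\mu}\bigl[x-aF_x(z)\bigr],\qquad g_\mu:=g+\tfrac\mu2\norm{\cdot-x_0}^2,
\end{equation}
and likewise for $y$. An epoch is thus an unanchored run with strongly convex regularizers. Most of our work goes into the following statement about such runs.

\begin{proposition}[One epoch]\label{prop:epoch}
There are absolute constants $\varepsilon_0,C>0$ with the following property. Assume \textup{(A1)--(A3)} with $L=1$, and let $g,h$ be $\mu$-strongly convex, where $0<\mu\le1$. Suppose that $0<\varepsilon\le\varepsilon_0$, that $N$ is an integer, and that
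\begin{equation}\label{eq:par}
N\ge1/\varepsilon,\qquad\tau=\varepsilon/N,\qquad\lambda\le\varepsilon\mu N,\qquad w_K^2\le\varepsilon\mu N^2 .
\end{equation}
Run $M\ge1$ rounds of the steps $x^+=\prox_{ag}[x-aF_x(z)]$ and $y^+=\prox_{ah}[y-aF_y(z)]$, starting from a point with tangent residual $r_0<\infty$. Then every iterate has tangent residual at most $Cr_0$, and the last one has tangent residual at most $Cr_0/\sqrt{\mu\tau M}$.
\end{proposition}

The proposition also has a consequence without anchoring. Suppose $B=0$ and $\Phi$ is $\mu$-strongly-convex-strongly-concave, with condition number $\kappa=1/\mu$. Move $\frac\mu2\norm x^2$ and $\frac\mu2\norm y^2$ from $\Phi$ into $g$ and $h$. The operator $F_\Phi-\mu\,\mathrm{Id}$ is still $1$-Lipschitz, and a step of size $a$ becomes an ordinary proximal gradient step of size $a/(1+\mu a)$ for the original problem. Taking $N=\lceil1/\varepsilon\rceil$, we see that a periodic nonnegative schedule halves the residual every $O(\kappa\log2\kappa)$ steps. This compares with the bound $\widetilde O(\kappa^{3/2})$ of \cite{LCY24} for one step per turn.

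\section{Proof of the Main Theorem}
Steps 1--3 prove Proposition~\ref{prop:epoch}, and Step 4 joins the epochs. In Steps 1--3 the constants $C$ do not depend on $\varepsilon$. We take $\varepsilon_0\le1/10$ small enough for the finitely many absorptions below.

Let $z^t=(x^t,y^t)$ be the point reached after $t$ rounds, and let $d^t=(d^t_x,d^t_y):=z^{t+1}-z^t$. Write $r=\rtan$. Then $r^2=r_x^2+r_y^2$, where $r_x(z)$ is the distance from $0$ to $F_x(z)+\partial g(x)$ and $r_y$ is defined likewise. Put
\[
r_t:=r(z^t),\qquad\rmax:=\max_{0\le t\le M}r_t,\qquad Y:=\sum_{t=0}^Mr_t^2,\qquad Z:=\varepsilon\mu N^2\tau^2Y .
\]
By \eqref{eq:par},
\begin{equation}\label{eq:Z}
\lambda N\tau^2Y\le Z,\qquad w_K^2\tau^2Y\le Z .
\end{equation}

\subsection{Step 1: Residual and Displacement over Short Windows}
A step of $x$ of size $a$ has the form $x^+=x-av$, where $v=F_x(z)+c$ and $c\in\partial g(x^+)$. We call $v$ the velocity of the step, and use the same term for $y$.

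\begin{lemma}\label{lem:window}
\textup{(a)} During the first $N$ rounds after $z^t$, or until the run ends, all residuals and all norms of velocities are at most $2r_t$.

\textup{(b)} If $t+N\le M$, then $r_{t+N}\le\norm{z^{t+N}-z^t}/(N\tau)+C\varepsilon r_t$.
\end{lemma}
\begin{proof}
For $c^0\in\partial g(x)$ we have $x=\prox_{ag}(x+ac^0)$, so nonexpansiveness gives $\norm v\le r_x(z)$. Since $F$ is $2$-Lipschitz,
\begin{equation}\label{eq:onestep}
r_x(z^+)\le\norm v+2a\norm v,\qquad r_y(z^+)\le r_y(z)+2a\norm v .
\end{equation}
Steps of $y$ are symmetric. Thus $r(z^+)\le(1+3a)r(z)$. The step sizes in $N$ rounds sum to $2\varepsilon$, and $e^{6\varepsilon}\le2$. This proves (a).

By (a), the path from $z^t$ to $z^{t+N}$ has length at most $4\varepsilon r_t$. So $F$ varies along it by at most $\omega:=8\varepsilon r_t$. List the steps of $x$ on this path as $\xi_j=\xi_{j-1}-a_jv_j$ for $1\le j\le J$. Here $v_j=f_j+c_j$, where $f_j$ is the value of $F_x$ used and $c_j\in\partial g(\xi_j)$. Convexity gives
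\[
\ip{c_j}{\xi_j-\xi_J}\ge g(\xi_j)-g(\xi_J)\ge\sum_{l>j}a_l\ip{c_l}{v_l}.
\]
Let $\sigma:=\min_l\norm{v_l}-\omega$. If $\sigma>0$, adding $\ip{f_j}{\xi_j-\xi_J}$ yields
\[
\ip{v_j}{\xi_j-\xi_J}\ge\sum_{l>j}a_l\ip{v_l+f_j-f_l}{v_l}\ge\sigma^2\sum_{l>j}a_l ,
\]
and therefore
\[
\norm{\xi_0-\xi_J}^2=\sum_j\bigl(a_j^2\norm{v_j}^2+2a_j\ip{v_j}{\xi_j-\xi_J}\bigr)\ge\sigma^2(N\tau)^2 .
\]
Whatever the sign of $\sigma$, some step has $\norm{v_l}\le\norm{x^{t+N}-x^t}/(N\tau)+\omega$. By \eqref{eq:onestep} and its version for $y$, after that step $r_x$ exceeds $\norm{v_l}$ by at most twice the path length. Hence $r_x(z^{t+N})\le\norm{x^{t+N}-x^t}/(N\tau)+2\omega$. The same bound for $y$ gives (b).
\end{proof}

If $M<N$, then $\mu\tau M\le1$ and part (a) already proves Proposition~\ref{prop:epoch}. We assume $M\ge N$ from here on. Part (a) also shows that $\rmax<\infty$ and that round $t$ has path length at most $4\tau r_t$.

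\subsection{Step 2: A Two-Time Identity}
Consider the turn of $x$ that leads from $x^t$ to $x^{t+1}$. Write its points as $u_0=x^t,\dots,u_K=x^{t+1}$, so that $u_i=u_{i-1}-\tau w_iv_i$ with
\[
v_i=p_i+b_i+c_i,\qquad p_i=\nabla_x\Phi(u_{i-1},y^t),\qquad b_i=B_x(u_{i-1},y^t),\qquad c_i\in\partial g(u_i).
\]
For $f\in\{p,b,c,v\}$, set $\bar f^t:=\sum_iw_if_i$, $\tilde f_i:=f_i-\bar f^t$ and $\Var_tf:=\sum_iw_i\norm{\tilde f_i}^2$. In particular $d_x^t=-\tau\bar v^t$. Define the averaged Bregman gaps
\begin{align*}
D^\Phi_t(u)&:=\sum_iw_i\bigl[\Phi(u,y^t)-\Phi(u_{i-1},y^t)-\ip{p_i}{u-u_{i-1}}\bigr],\\
D^g_t(u)&:=\sum_iw_i\bigl[g(u)-g(u_i)-\ip{c_i}{u-u_i}\bigr],
\end{align*}
and $D_t:=D_t^\Phi+D_t^g$. Every bracket is nonnegative. Define $D'_t$ in the same way from the turn of $y$, using the convex functions $-\Phi(x^{t+1},\cdot)$ and $h$.

To apply filters, we extend the run to all $t\in\Z$. Put $z^t=z^0$ for $t<0$ and $z^t=z^M$ for $t>M$. Call the rounds $0\le t<M$ \emph{active} and the others \emph{idle}. In an idle round, let all $u_i$ equal $x^t$, let all $c_i$ be the subgradient attaining $r_x(z^t)$, and define the other quantities by the formulas above. Do the same for $y$. The bound $\norm{v_i}\le2\rmax$ holds in every round, but $d_x^t=-\tau\bar v^t$ is asserted only in active rounds.

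For $s,t\in\Z$ define
\begin{gather*}
G_t(s):=D_t(x^s)+D_t(x^{s+1})+D'_t(y^s)+D'_t(y^{s+1})\ge0,\\
\Sigma:=\sum_tG_t(t),\qquad S:=\Sigma+N^2\tau\rmax^2 .
\end{gather*}
Idle rounds contribute nothing to $\Sigma$, so $S$ is finite.

\begin{lemma}\label{lem:twotime}
For $k\ge1$ and $0\le j\le M-k$,
\[
\frac{\norm{z^{j+k}-z^j}^2}{2\tau}+\sum_{t=0}^{j-1}\bigl(G_t(t+k)+G_{t+k}(t)\bigr)\le\frac{3\norm{z^k-z^0}^2}{2\tau}+2\Sigma+\frac{Ck}NZ .
\]
\end{lemma}
\begin{proof}
Let $\mathcal L_{s,t}:=\Phi(x^s,y^t)+g(x^s)-h(y^t)$ and
\[
E_{s,t}:=\norm{z^s-z^t}^2+\tau\bigl(\mathcal L_{s,t}+\mathcal L_{t,s}-\mathcal L_{s,s}-\mathcal L_{t,t}\bigr).
\]
In the parenthesis $g$ and $h$ cancel. What remains is a mixed difference of $\Phi$, of absolute value at most $\norm{x^s-x^t}\norm{y^s-y^t}$. Hence $\frac12\norm{z^s-z^t}^2\le E_{s,t}\le\frac32\norm{z^s-z^t}^2$.

Let $s,t$ be active. Write $z^{t+1/2}:=(z^t+z^{t+1})/2$, and let $\bar B^t$ be the pair formed by $\bar b^t$ and its counterpart for $y$. Up to an additive constant, $D_t(u)$ equals $\Phi(u,y^t)+g(u)+\ip{d_x^t/\tau+\bar b^t}{u}$, and similarly for $D'_t$. Therefore
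\begin{align*}
G_t(s)-G_t(t)={}&(\mathcal L_{s,t}-\mathcal L_{t,t})-(\mathcal L_{t+1,s+1}-\mathcal L_{t+1,t+1})+(\mathcal L_{s+1,t}-\mathcal L_{t+1,s})\\
&+2\ip{d^t/\tau+\bar B^t}{z^{s+1/2}-z^{t+1/2}} .
\end{align*}
Add the same equation with $s$ and $t$ exchanged. The third parenthesis cancels, and
\[
2\ip{d^s-d^t}{z^{s+1/2}-z^{t+1/2}}=\norm{z^{s+1}-z^{t+1}}^2-\norm{z^s-z^t}^2 .
\]
We obtain the identity
\begin{equation}\label{eq:identity}
\frac{E_{s+1,t+1}-E_{s,t}}{\tau}+G_t(s)+G_s(t)=G_t(t)+G_s(s)-2\ip{\bar B^s-\bar B^t}{z^{s+1/2}-z^{t+1/2}} .
\end{equation}

Take $s=t+k$. Since $\norm{\bar B^t-B(z^{t+1/2})}\le C\lambda\tau r_t$ and $B$ is monotone, the last term, including its sign, is at most
\[
C\lambda\tau^2(r_t+r_{t+k})\sum_{l=t}^{t+k}r_l .
\]
By Cauchy--Schwarz and \eqref{eq:Z}, these bounds sum over $t$ to at most $C\lambda k\tau^2Y\le CkZ/N$. Summing \eqref{eq:identity} over $0\le t<j$ proves the lemma.
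\end{proof}

\begin{lemma}\label{lem:far}
We have $Z\le C\varepsilon S$. Moreover, for every kernel $\kappa$,
\begin{equation}\label{eq:far}
\sum_{s,t\in\Z}|\kappa_{s-t}|\,G_t(s)\le C|\kappa|_*S .
\end{equation}
\end{lemma}
\begin{proof}
Strong convexity gives $D_t(u)\ge\frac\mu2\sum_iw_i\norm{u-u_i}^2$, and likewise for $D'_t$. Hence $G_t(s)+G_t(t)\ge\frac\mu4\norm{z^s-z^t}^2$. Apply Lemma~\ref{lem:twotime} with $k=N$ and $j=M-N$, and use $\mu\tau\le1$ for the term $t=M-N$. This gives
\[
\mu\sum_{t=0}^{M-N}\norm{z^{t+N}-z^t}^2\le C(S+Z).
\]
Squaring and summing Lemma~\ref{lem:window}(b) gives
\[
Y\le N\rmax^2+\frac{2}{N^2\tau^2}\sum_{t=0}^{M-N}\norm{z^{t+N}-z^t}^2+C\varepsilon^2Y .
\]
Multiply by $\varepsilon\mu N^2\tau^2$ and use $\mu N\tau\le1$. The result is $Z\le C\varepsilon(S+Z)$, so $Z\le C\varepsilon S$.

For \eqref{eq:far} it suffices to show that $\sum_tG_t(t+k)\le C(1+|k|/N)^3S$ for each $k\in\Z$. The case $k=0$ is immediate. Let $k\ne0$. The pairs $(t,t+k)$ of active rounds satisfy this bound by Lemma~\ref{lem:twotime}. If both indices are negative, or both are at least $M$, then $G_t(t+k)=0$.

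At most $2|k|$ pairs remain. For one of them, let $s\in\{t+k,t+k+1\}$. All points of round $t$ lie within distance $C|k|\tau\rmax$ of $z^s$. So $D_t^\Phi(x^s)\le Ck^2\tau^2\rmax^2$. If $c\in\partial g(x^s)$ attains $r_x(z^s)$, then the $i$-th bracket of $D_t^g(x^s)$ is at most $\ip{c-c_i}{x^s-u_i}$, and
\[
\norm{c-c_i}\le r_x(z^s)+\norm{v_i}+2\norm{z^s-(u_{i-1},y^t)}\le C(1+|k|\tau)\rmax .
\]
The same estimates hold for $y$. Since $\tau\le1/N$, the remaining pairs contribute at most $Ck^2(1+|k|/N)\tau\rmax^2\le C(1+|k|/N)^3S$.
\end{proof}

\subsection{Step 3: Stability of an Epoch}
Our goal is the bound $\Sigma\le C\varepsilon S$. We first show that fast oscillation of one player's gradient requires either fast motion of the other player or large Bregman gaps.

\begin{lemma}\label{lem:grad}
We have $\norm{H\bar p}_2\le2N\norm{Hd_y}_2+C\sqrt S$, and likewise with the players exchanged.
\end{lemma}
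\begin{proof}
Fix $t$, and put $\xi:=x^{t+1}$ and $\pi(y):=\nabla_x\Phi(\xi,y)$. Proposition~\ref{prop:facts}(ii) and Jensen's inequality give
\begin{equation}\label{eq:coco}
\norm{\bar p^s-\pi(y^s)}^2\le2D^\Phi_s(\xi)\le2G_s(t).
\end{equation}
Let $q$ be a probability vector on $\Z$. Set $\hat y:=\sum_sq_sy^s$ and $\eta:=\sum_sq_s\pi(y^s)-\pi(\hat y)$. These are finite convex combinations, as $y^s$ takes finitely many values. Using in turn smoothness in $x$, concavity in $y$ and convexity in $x$,
\[
\Phi(\xi,\hat y)+\ip{\pi(\hat y)}\eta+\tfrac12\norm\eta^2\ge\Phi(\xi+\eta,\hat y)\ge\sum_sq_s\Phi(\xi+\eta,y^s)\ge\sum_sq_s\bigl[\Phi(\xi,y^s)+\ip{\pi(y^s)}\eta\bigr].
\]
It follows that
\begin{equation}\label{eq:jensen}
\tfrac12\norm\eta^2\le\Phi(\xi,\hat y)-\sum_sq_s\Phi(\xi,y^s)\le\sum_sq_sG_t(s).
\end{equation}
The last inequality holds because the $\Phi$-part of $D'_t$ is nonnegative and differs from $-\Phi(\xi,\cdot)$ by an affine function.

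Since $H$ sums to zero, we can write $H_{s-t}=\nu(q^+_s-q^-_s)$. Here $q^\pm$ are probability vectors with disjoint supports and $\nu=\frac12\sum_k|H_k|\le C$. Let $\hat y^\pm$ and $\eta^\pm$ correspond to $q^\pm$. Then
\[
(H\bar p)^t=\sum_sH_{s-t}\bigl(\bar p^s-\pi(y^s)\bigr)+\nu(\eta^+-\eta^-)+\nu\bigl(\pi(\hat y^+)-\pi(\hat y^-)\bigr).
\]
The last term has norm at most $\nu\norm{\hat y^+-\hat y^-}=\norm{(Hy)^t}$. By \eqref{eq:coco}, \eqref{eq:jensen} and Cauchy--Schwarz,
\[
\norm{(H\bar p)^t}\le\norm{(Hy)^t}+C\Bigl(\sum_s|H_{s-t}|\bigl(G_s(t)+G_t(s)\bigr)\Bigr)^{1/2}.
\]
Take $\ell^2$ norms in $t$, and apply Proposition~\ref{prop:filter} and \eqref{eq:far}.

For the other player, use $\pi(x):=-\nabla_y\Phi(x,y^t)$ at the points $x^{s+1}$. The gaps that appear are $D'_s(y^t)\le G_s(t)$ and $D_t(x^{s+1})\le G_t(s)$, so the same argument applies.
\end{proof}

Next define
\begin{gather*}
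U:=\frac1\tau\norm{Hd}_2^2,\qquad V:=\tau\sum_t\Var_tc+\cdots,\qquad W:=\tau\sum_t(\Var_tp+\Var_tb)+\cdots,\\
\Gamma:=\sum_t\bigl[D^g_t(x^t)-D^g_t(x^{t+1})\bigr]+\cdots,
\end{gather*}
where the dots stand for the same sum for the player $y$. Only active rounds contribute to $V$, $W$ and $\Gamma$.

\begin{lemma}\label{lem:high}
Each of $U,V,W,\Gamma$ is at most $C\varepsilon S$.
\end{lemma}
\begin{proof}
In an active round, Proposition~\ref{prop:facts}(ii) gives $\Var_tp\le\sum_iw_i\norm{p_i-p_1}^2\le2D_t^\Phi(x^t)$. Also $\Var_tb\le C\lambda^2\tau^2r_t^2$. By \eqref{eq:Z} and Lemma~\ref{lem:far},
\[
W\le2\tau\Sigma+CZ\le C\varepsilon S .
\]
Since $g(u_{i-1})-g(u_i)\ge\tau w_i\ip{c_i}{v_i}$, we also have
\[
D^g_t(x^t)-D^g_t(x^{t+1})=g(u_0)-g(u_K)-\tau\ip{\bar c^t}{\bar v^t}\ge\tau\sum_iw_i\ip{\tilde c_i}{\tilde v_i}.
\]
As $\ip{\tilde c_i}{\tilde v_i}\ge\frac12\norm{\tilde c_i}^2-\norm{\tilde p_i}^2-\norm{\tilde b_i}^2$, this yields
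\begin{equation}\label{eq:Gamma}
\Gamma\ge V/2-W .
\end{equation}

Now use $d^t_x=-\tau\bar v^t$ in active rounds and $d^t_x=0$ in idle rounds to write
\[
\frac1\tau\norm{Hd_x}_2^2=\sum_{t\text{ idle}}\ip{(H^2d_x)^t}{\bar v^t}-\sum_{t\in\Z}\ip{(H^2d_x)^t}{\bar p^t+\bar b^t+\bar c^t}.
\]
All sums converge absolutely, because $d_x$ has finite support and the other sequences are bounded. We bound the four contributions separately.

\emph{Idle rounds.} Here $(H^2d_x)^t=-(Qd_x)^t$. For each $k$, at most $|k|$ idle rounds $t$ have $t+k$ active. The contribution is therefore at most $C\tau\rmax^2\sum_k|k||Q_k|\le CN\tau\rmax^2\le C\varepsilon S$.

\emph{The term $\bar p$.} Move one factor $H$ onto $\bar p$. By Lemma~\ref{lem:grad}, the contribution is at most
\[
\norm{Hd_x}_2\norm{H\bar p}_2\le2N\tau U+C\sqrt{\tau US}\le2\varepsilon U+C\sqrt{\varepsilon US}.
\]

\emph{The term $\bar b$.} The bound on the path length of a round gives $\norm{\Delta\bar b}_2^2\le C\lambda^2\tau^2Y$. Proposition~\ref{prop:filter}(ii) and \eqref{eq:Z} then give $\norm{H\bar b}_2^2\le CNZ$. The contribution is at most $C\sqrt{\tau U\cdot NZ}\le C\sqrt{\varepsilon US}$.

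\emph{The term $\bar c$.} For all $s$ and $t$,
\[
-\ip{\bar c^t}{d^s_x}=\bigl[D^g_t(x^{s+1})-D^g_t(x^s)\bigr]-\bigl[g(x^{s+1})-g(x^s)\bigr].
\]
Multiply by $(H^2)_{s-t}$ and sum over $s$ and $t$. The second bracket disappears, since it does not depend on $t$ and $H^2$ sums to zero. For the first bracket, use $H^2=\mathrm{Id}-Q$ and sum by parts. The contribution equals
\[
-\sum_t\bigl[D^g_t(x^t)-D^g_t(x^{t+1})\bigr]-\sum_{s,t}\dot Q_{s-t}D^g_t(x^s).
\]
By \eqref{eq:far}, the double sum has absolute value at most $CS/N\le C\varepsilon S$.

Adding these estimates for both players gives $U+\Gamma\le4\varepsilon U+C\sqrt{\varepsilon US}+C\varepsilon S$. Young's inequality turns this into $U/2+\Gamma\le C\varepsilon S$. Together with \eqref{eq:Gamma} and the bound on $W$, this proves the lemma.
\end{proof}

The next lemma is where the shape of a turn matters.

\begin{lemma}\label{lem:near}
We have $\Sigma+Z\le C\varepsilon N^2\tau\rmax^2$.
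\end{lemma}
\begin{proof}
Fix an active round $t$ and put
\[
\omega_i:=|\ip{\tilde p_i}{d_x^t}|+|\ip{\tilde c_i}{d_x^t}|+\tau\bigl(\norm{\tilde p_i}^2+\norm{\tilde c_i}^2+\norm{\tilde v_i}^2\bigr),\qquad\Omega_t:=\sum_iw_i\omega_i .
\]
Since $u_j-u_{j-1}=w_j(d^t_x-\tau\tilde v_j)$, for $f\in\{p,c\}$ and all indices $i,j,l$ we have
\begin{equation}\label{eq:incr}
|\ip{f_l-f_i}{u_j-u_{j-1}}|\le w_j(\omega_i+\omega_j+\omega_l).
\end{equation}
Telescope the function values along the turn, and bound each increment by convexity. The $i$-th brackets of $D^g_t(u_K)$, $D_t^\Phi(u_0)$ and $D^\Phi_t(u_K)$ are then at most, respectively,
\begin{gather*}
\sum_{j>i}\ip{c_j-c_i}{u_j-u_{j-1}},\qquad\qquad\sum_{j<i}\ip{p_i-p_j}{u_j-u_{j-1}},\\
\sum_{j\ge i}\ip{p_{j^+}-p_i}{u_j-u_{j-1}}+\tfrac12\norm{u_K-u_{K-1}}^2,
\end{gather*}
where $j^+:=\min\{j+1,K\}$. In the third bound, the last increment is estimated by smoothness instead of convexity. The inequality $w_j\le2w_{j+1}$ gives $\sum_jw_j\omega_{j^+}\le3\Omega_t$. Averaging over $i$ with weights $w_i$ and using \eqref{eq:incr}, we get
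\begin{equation}\label{eq:turn}
D_t(x^t)+D_t(x^{t+1})\le\bigl[D^g_t(x^t)-D^g_t(x^{t+1})\bigr]+C\Omega_t+2w_K^2\tau^2r_t^2 .
\end{equation}

We now bound $\sum_t\Omega_t$. The squared terms sum to at most $C(V+W)$. In the inner products, write $d_x^t=(Hd_x)^t+(Pd_x)^t$. The first summand contributes at most
\[
\sum_t\bigl(\sqrt{\Var_tp}+\sqrt{\Var_tc}\bigr)\norm{(Hd_x)^t}\le U+V+W .
\]
For the second, let $\gamma_i(u)\ge0$ be the $i$-th bracket of $D^g_t(u)$. On the domain of $g$, the function $D^g_t-\gamma_i$ is affine with slope $\tilde c_i$. Summation by parts gives
\[
\ip{\tilde c_i}{(Pd_x)^t}=\sum_s\dot P_{s-t}\,(D^g_t-\gamma_i)(x^s).
\]
Since $\sum_iw_i\gamma_i=D_t^g$, it follows that
\[
\sum_iw_i|\ip{\tilde c_i}{(Pd_x)^t}|\le2\sum_s|\dot P_{s-t}|\,D^g_t(x^s).
\]
The same holds with $\tilde p_i$ and $D^\Phi_t$. By \eqref{eq:far}, these bounds sum over $t$ to at most $CS/N$. Lemma~\ref{lem:high} now gives $\sum_t\Omega_t\le C\varepsilon S$.

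Sum \eqref{eq:turn} over $t$ and add the corresponding inequality for $y$. By \eqref{eq:Z} and Lemmas~\ref{lem:far} and~\ref{lem:high},
\[
\Sigma\le\Gamma+C\varepsilon S+4Z\le C\varepsilon S=C\varepsilon\bigl(\Sigma+N^2\tau\rmax^2\bigr).
\]
For small $\varepsilon$ this forces $S\le2N^2\tau\rmax^2$. Both $\Sigma$ and $Z$ are at most $C\varepsilon S$, so the lemma follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:epoch}]
Lemma~\ref{lem:window}(a) gives $\norm{z^N-z^0}\le4N\tau r_0$. Lemma~\ref{lem:twotime} with $k=N$ and Lemma~\ref{lem:near} then give
\[
\norm{z^{t+N}-z^t}^2\le CN^2\tau^2\bigl(r_0^2+\varepsilon\rmax^2\bigr),\qquad0\le t\le M-N .
\]
By Lemma~\ref{lem:window}(b), $r_{t+N}\le Cr_0+C\sqrt\varepsilon\,\rmax$. Also $r_t\le2r_0$ for $t\le N$. Taking the maximum and absorbing the last term yields $\rmax\le Cr_0$. Iterates inside a round have residual at most $2\rmax$, so the first claim holds.

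The first claim applies to runs of any length, and in particular to the run that starts at $z^t$. Hence $r_M\le Cr_t$ for every $0\le t\le M$. By Lemma~\ref{lem:near},
\[
Mr_M^2\le CY=\frac{CZ}{\varepsilon\mu N^2\tau^2}\le\frac{C\rmax^2}{\mu\tau}\le\frac{Cr_0^2}{\mu\tau}.\qedhere
\]
\end{proof}

\subsection{Step 4: From Epochs to the Last-Iterate Residual}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
We return to the original $g$ and $h$. By \eqref{eq:absorb}, epoch $\ell$ is a run of the kind in Proposition~\ref{prop:epoch}, and the residual of that run is $r^{\mu_\ell}$. The parameters \eqref{eq:sched} satisfy \eqref{eq:par} and $\mu_\ell\tau_\ell M_\ell\ge1/\varepsilon$. Fix $\varepsilon\le\varepsilon_0$ so that the constant of Proposition~\ref{prop:epoch} satisfies $C\sqrt\varepsilon\le1/6$. From now on constants may depend on this absolute choice.

Let $\rho_\ell$ be the value of $r^{\mu_\ell}$ at the start of epoch $\ell$. The first iteration gives $z_1=(\mathrm{Id}+A)^{-1}(z_0-F(z_0))$. By nonexpansiveness $\norm{z_1-z^\star}\le3R$, so $\norm{z_1-z_0}\le4R$. Since $z_0-z_1-F(z_0)\in A(z_1)$ and $\mu_0=1$,
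\[
\rho_0\le\norm{F(z_1)-F(z_0)}\le8R .
\]
Epoch $\ell$ reduces $r^{\mu_\ell}$ by a factor of at least $6$. Proposition~\ref{prop:res} therefore gives $\rho_{\ell+1}\le\rho_\ell/4+\mu_\ell R$, and by induction $\rho_\ell\le8\mu_\ell R$. By Propositions~\ref{prop:epoch} and~\ref{prop:res}, every iterate $z_T$ of epoch $\ell$ satisfies
\begin{equation}\label{eq:final}
\rtan(z_T)\le C\mu_\ell R .
\end{equation}
We count $z_1$ as an iterate of epoch $0$.

It remains to compare $\mu_\ell$ with $T$. Put $\lambda':=\lambda\log(e/\lambda)$. Since $\varepsilon\mu_\ell N_\ell^2\ge\max\{\mu_\ell,\lambda\}$, we have $K_\ell\le C\log(e/\max\{\mu_\ell,\lambda\})$. The number of iterations in epoch $\ell$ is thus
\[
2K_\ell M_\ell\le\frac{CK_\ell}{\mu_\ell}\Bigl(1+\frac\lambda{\mu_\ell}\Bigr)\le C\bigl((\ell+1)2^\ell+\lambda'4^\ell\bigr).
\]
Summing over epochs shows that $T\le C((\ell+1)2^\ell+\lambda'4^\ell)$ whenever $z_T$ belongs to epoch $\ell$. If the second term is the larger one, then $\mu_\ell\le C\sqrt{\lambda'/T}$. Otherwise $\mu_\ell\le C(\ell+1)/T$. This is at most $C\log(T+1)/T$ when $2^\ell\le T$, and when $2^\ell>T$ we have $\mu_\ell<1/T$ directly. Substituting in \eqref{eq:final} and restoring the factor $L$ completes the proof.
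\end{proof}

\end{document}
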